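# Weighted Sum-Rate Maximization Using Minorization-Maximization: A Short Proof of the Fixed-Step Convergence Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang, and Zhao established a global convergence rate for a minorization-maximization (MM) algorithm that maximizes the weighted sum-rate (WSR) of a multi-cell MIMO system over a compact convex set. With a fixed parameter η > L/2, where L depends only on the weights, channels, and noise powers, every limit point is stationary and the smallest squared update in t iterations is O(1/t). This paper gives a short, self-contained proof under the same hypotheses, with half the constant in the bound. No surrogate function is used. Instead, each log-determinant is written using an identity-plus-skew-Hermitian matrix that is affine in the beamformers, so that one Cauchy–Schwarz inequality bounds its curvature. Separately, we use the same representation to prove the two-sided Hessian bound with constant L. We also include a short proof that optimal beamformers lie on the boundary when the weights are positive and some direct channel is nonzero.**

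***Index Terms*—Weighted sum-rate (WSR), MIMO beamforming, minorization-maximization (MM), convergence rate, log-determinant.**

## I. Introduction

Weighted sum-rate (WSR) maximization is a standard formulation of multi-antenna beamforming design. Since the problem is NP-hard in general [2], practical algorithms aim at stationary points. The best known is the weighted minimum mean-square error (WMMSE) method [3], which solves a constrained quadratic program at every iteration. The minorization-maximization (MM) algorithm of [4] replaces that program by a Euclidean projection, and [4] identifies the resulting update as a projected gradient step.

A local convergence rate for methods of this kind was obtained in [5] under a strong concavity assumption. Yang, Zhang, and Zhao [1, Theorem 2] removed that assumption for the MM algorithm with a fixed parameter $\eta>L/2$ and compact convex constraints. Their argument has four steps:

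1. Import a quadratic minorant of the matrix rate function from [6, Proposition 7].
2. Compare the Hessians of the WSR and the minorant at their point of contact.
3. Bound the iterate-dependent curvature of the minorant by a constant $L$.
4. Apply the convergence theory of projected gradient methods [7].

The closest other work is that of Shao, Ma, Liu, and Xu [8], who derive curvature estimates and convergence rates for WMMSE and gradient methods with single-antenna receivers. They bound the rate on one side by a Hessian computation and turn to the WMMSE surrogate for the other side. In [8, Sec. 4.3], they also split a scalar rate into two logarithms and bound the two Hessians separately, as a preliminary to a finer estimate. We use the same splitting for matrix rates.

In this paper, we replace steps 1–3 by one elementary lemma and prove step 4 directly. Two observations make this possible. First,

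$$
\det(\mathbf I+\mathbf X\mathbf X^{\mathsf H})=\det\begin{bmatrix}\mathbf I&\mathbf X\\-\mathbf X^{\mathsf H}&\mathbf I\end{bmatrix}.
$$

The matrix on the right is real-affine in $\mathbf X$, and its inverse has norm at most one. The second derivative of its log-determinant is therefore a single trace, which can be bounded at once in any dimension. Second, no cancellation between the two log-determinants of a rate is needed. Bounding them separately gives curvature $2L$ in place of $L$. The update has stepsize $1/(2\eta)$ relative to the real gradient, so this crude bound already covers every $\eta>L/2$.

The block matrix is a variant of the classical Hermitian dilation [9, Sec. 7.3], and the projection and telescoping argument is standard [7, Ch. 10]. Our contribution is their combination into a proof for general MIMO systems that needs no minorant, receive filter, or MSE weight matrix. Section III contains the whole convergence proof. Section IV recovers the smoothness and boundary results of [1] and is not used in Section III.

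## II. WSR Maximization and the MM Algorithm

We use the model of [1], with a single index for the users. There are $K$ base stations (BSs). User $u$ is served by BS $k(u)$ and has beamformer $\mathbf W_u$, weight $\alpha_u\ge0$, and noise power $\sigma_u^2>0$. The channel from BS $k$ to user $u$ is $\mathbf H_{u,k}$. The numbers of users, antennas, and streams are arbitrary. For collections $\mathbf W=\{\mathbf W_u\}$, write

$$
\langle\mathbf W,\mathbf V\rangle=\Re\sum_u\operatorname{tr}(\mathbf W_u^{\mathsf H}\mathbf V_u),\qquad \|\mathbf W\|^2=\sum_u\|\mathbf W_u\|_F^2 .
$$

The received covariance at user $u$ is

$$
\mathbf J_u=\sigma_u^2\mathbf I+\sum_v\mathbf H_{u,k(v)}\mathbf W_v\mathbf W_v^{\mathsf H}\mathbf H_{u,k(v)}^{\mathsf H},
$$

and $\mathbf F_u$ denotes the same expression without the term $v=u$. The problem is

$$
\max_{\mathbf W\in\mathcal C}\ f(\mathbf W)=\sum_u\alpha_u\log\det\!\left(\mathbf I+\mathbf W_u^{\mathsf H}\mathbf H_{u,k(u)}^{\mathsf H}\mathbf F_u^{-1}\mathbf H_{u,k(u)}\mathbf W_u\right). \tag{1}
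$$

Here $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_K$ is nonempty, convex, bounded, and closed. Closedness is implicit in [1], where projections onto these sets are taken. Let $f^\star$ be the optimal value. A point $\mathbf W\in\mathcal C$ is *stationary* if $\langle\nabla f(\mathbf W),\mathbf V-\mathbf W\rangle\le0$ for all $\mathbf V\in\mathcal C$, where $\nabla f$ is the gradient for the real inner product above.

With a fixed parameter $\eta$ and an initial point $\mathbf W^0\in\mathcal C$, the MM algorithm [1, Algorithm 1] is

$$
\mathbf W^{t+1}=\Pi_{\mathcal C}\!\left(\mathbf W^t+\eta^{-1}\mathbf G(\mathbf W^t)\right), \tag{2}
$$

where $\Pi_{\mathcal C}$ is the orthogonal projection and, for $k=k(v)$,

$$
\mathbf G_v=\left(\alpha_v\mathbf H_{v,k}^{\mathsf H}\mathbf F_v^{-1}\mathbf H_{v,k}-\mathbf A_k\right)\mathbf W_v,\qquad
\mathbf A_k=\sum_u\alpha_u\mathbf H_{u,k}^{\mathsf H}(\mathbf F_u^{-1}-\mathbf J_u^{-1})\mathbf H_{u,k}.
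$$

In [1], the difference $\mathbf F_u^{-1}-\mathbf J_u^{-1}$ appears in the form $\mathbf J_u^{-1}(\mathbf J_u-\mathbf F_u)\mathbf F_u^{-1}$.

The identity $\det(\mathbf I+\mathbf A\mathbf B)=\det(\mathbf I+\mathbf B\mathbf A)$ gives

$$
f=\sum_u\alpha_u(\log\det\mathbf J_u-\log\det\mathbf F_u), \tag{3}
$$

which is smooth on the whole space. By Jacobi's formula $d\log\det\mathbf J=\operatorname{tr}(\mathbf J^{-1}d\mathbf J)$, again with $k=k(v)$,

$$
\nabla_{\mathbf W_v}f=2\Big(\sum_u\alpha_u\mathbf H_{u,k}^{\mathsf H}\mathbf J_u^{-1}\mathbf H_{u,k}-\sum_{u\ne v}\alpha_u\mathbf H_{u,k}^{\mathsf H}\mathbf F_u^{-1}\mathbf H_{u,k}\Big)\mathbf W_v=2\mathbf G_v .
$$

Thus $\nabla f=2\mathbf G$, as observed in [4]. This is the only property of $\mathbf G$ that the convergence proof uses. Finally, the constant of [1] is

$$
L=\max_k\sum_u\frac{2\alpha_u}{\sigma_u^2}\|\mathbf H_{u,k}\|_2^2 .
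$$

## III. Convergence Rate Analysis

We first bound the curvature of $\varphi(\mathbf X)=\log\det(\mathbf I+\mathbf X\mathbf X^{\mathsf H})$.

**Lemma 1.** *For complex matrices $\mathbf X,\mathbf E$ of the same size and all real $s$,*

$$
\left|\frac{d^2}{ds^2}\varphi(\mathbf X+s\mathbf E)\right|\le2\|\mathbf E\|_F^2 .
$$

*Proof.* Set

$$
\mathbf S(\mathbf X)=\begin{bmatrix}\mathbf 0&\mathbf X\\-\mathbf X^{\mathsf H}&\mathbf 0\end{bmatrix},\qquad
\boldsymbol\Delta=\mathbf S(\mathbf E),\qquad
\mathbf T=\mathbf I+\mathbf S(\mathbf X)+s\boldsymbol\Delta .
$$

The Schur complement formula gives $\varphi(\mathbf X+s\mathbf E)=\log\det\mathbf T$. The first derivative is $\operatorname{tr}(\mathbf T^{-1}\boldsymbol\Delta)$, and hence

$$
\frac{d^2}{ds^2}\varphi(\mathbf X+s\mathbf E)=-\operatorname{tr}\!\left((\mathbf T^{-1}\boldsymbol\Delta)^2\right). \tag{4}
$$

Since $\mathbf T-\mathbf I$ is skew-Hermitian, $\mathbf T^{\mathsf H}\mathbf T=\mathbf I+(\mathbf T-\mathbf I)^{\mathsf H}(\mathbf T-\mathbf I)\succeq\mathbf I$, so $\|\mathbf T^{-1}\|_2\le1$. By Cauchy–Schwarz, (4) has absolute value at most $\|\mathbf T^{-1}\boldsymbol\Delta\|_F^2\le\|\boldsymbol\Delta\|_F^2=2\|\mathbf E\|_F^2$. ∎

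The next result is [1, Theorem 2], with $2M$ in place of $M$ in the denominator.

**Theorem 2.** *Let $\eta>L/2$ and $M=\eta-L/2$, and let $\{\mathbf W^t\}$ be generated by (2) from any $\mathbf W^0\in\mathcal C$. Then every limit point of $\{\mathbf W^t\}$ is stationary for (1), and for all $t\ge0$,*

$$
\min_{\tau=0,\dots,t}\|\mathbf W^{\tau+1}-\mathbf W^\tau\|^2\le\frac{f^\star-f(\mathbf W^0)}{2M(t+1)} . \tag{5}
$$

*Proof.* Form $\mathbf X_u(\mathbf W)$ by placing the blocks $\sigma_u^{-1}\mathbf H_{u,k(v)}\mathbf W_v$ side by side over all $v$. Form $\mathbf Y_u(\mathbf W)$ by deleting the block $v=u$, with $\varphi=0$ on a matrix having no columns. Both maps are linear, and (3) becomes

$$
f(\mathbf W)=\sum_u\alpha_u\left[\varphi(\mathbf X_u(\mathbf W))-\varphi(\mathbf Y_u(\mathbf W))\right].
$$

For every direction $\mathbf D$, we have $\|\mathbf Y_u(\mathbf D)\|_F\le\|\mathbf X_u(\mathbf D)\|_F$ and

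$$
\sum_u\alpha_u\|\mathbf X_u(\mathbf D)\|_F^2\le\sum_v\sum_u\frac{\alpha_u}{\sigma_u^2}\|\mathbf H_{u,k(v)}\|_2^2\|\mathbf D_v\|_F^2\le\frac L2\|\mathbf D\|^2 . \tag{6}
$$

Lemma 1 therefore gives $\left|\frac{d^2}{ds^2}f(\mathbf W+s\mathbf D)\right|\le2L\|\mathbf D\|^2$. By Taylor's theorem,

$$
f(\mathbf W+\mathbf D)-f(\mathbf W)\ge2\langle\mathbf G(\mathbf W),\mathbf D\rangle-L\|\mathbf D\|^2 . \tag{7}
$$

Put $\mathbf D^t=\mathbf W^{t+1}-\mathbf W^t$. The first-order optimality condition for the projection in (2) is

$$
\langle\mathbf G(\mathbf W^t)-\eta\mathbf D^t,\ \mathbf V-\mathbf W^{t+1}\rangle\le0\qquad\text{for all }\mathbf V\in\mathcal C. \tag{8}
$$

Taking $\mathbf V=\mathbf W^t$ gives $\langle\mathbf G(\mathbf W^t),\mathbf D^t\rangle\ge\eta\|\mathbf D^t\|^2$, so (7) yields

$$
f(\mathbf W^{t+1})-f(\mathbf W^t)\ge(2\eta-L)\|\mathbf D^t\|^2=2M\|\mathbf D^t\|^2 .
$$

Summing, we obtain $2M\sum_{\tau=0}^t\|\mathbf D^\tau\|^2\le f^\star-f(\mathbf W^0)$. This proves (5) and shows that $\mathbf D^t\to\mathbf 0$.

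If a subsequence of $\{\mathbf W^t\}$ tends to $\bar{\mathbf W}$, then $\bar{\mathbf W}\in\mathcal C$. Passing to the limit in (8) along it gives $\langle\mathbf G(\bar{\mathbf W}),\mathbf V-\bar{\mathbf W}\rangle\le0$ for all $\mathbf V\in\mathcal C$. Hence $\bar{\mathbf W}$ is stationary. ∎

## IV. Smoothness and Landscape of the WSR

### A. The smoothness constant

Theorem 2 needed only the curvature bound $2L$. Treating the two log-determinants together gives $L$. The two lower inequalities below are those of [1, Lemma 1]. The upper inequality, which a Lipschitz gradient also requires, is not displayed there. For single-antenna receivers, a two-sided estimate is given in [8, Proposition 1].

**Proposition 3.** *For all $\mathbf W$ and $\mathbf D$, with $\mathbf A_k$ evaluated at $\mathbf W$,*

$$
-L\|\mathbf D\|^2\le-2\sum_v\operatorname{tr}(\mathbf D_v^{\mathsf H}\mathbf A_{k(v)}\mathbf D_v)\le\frac{d^2}{ds^2}f(\mathbf W+s\mathbf D)\Big|_{s=0}\le L\|\mathbf D\|^2 . \tag{9}
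$$

*In particular, $\nabla f$ is $L$-Lipschitz on the whole space.*

*Proof.* Fix $u$ and order the blocks so that $v=u$ comes last. Write $\mathbf X=\mathbf X_u(\mathbf W)$, $\mathbf Y=\mathbf Y_u(\mathbf W)$, and $\mathbf E=\mathbf X_u(\mathbf D)$. Negating the second block row of both $\mathbf T$ and $\boldsymbol\Delta$ leaves (4) unchanged. We therefore work at $s=0$ with the Hermitian matrices

$$
\mathbf T=\begin{bmatrix}\mathbf I&\mathbf X\\\mathbf X^{\mathsf H}&-\mathbf I\end{bmatrix},\qquad
\boldsymbol\Delta=\begin{bmatrix}\mathbf 0&\mathbf E\\\mathbf E^{\mathsf H}&\mathbf 0\end{bmatrix},\qquad
\mathbf R=\begin{bmatrix}\mathbf 0&\mathbf 0\\\mathbf 0&\mathbf I\end{bmatrix}.
$$

Let $\mathbf T_0$ be the leading principal submatrix of $\mathbf T$ corresponding to $\mathbf Y$. Put $\mathbf N=\mathbf T^{-1}$, $\mathbf N_0=\operatorname{blkdiag}(\mathbf T_0^{-1},\mathbf 0)$, and $\mathbf Q=\mathbf N_0-\mathbf N$. By (4) and cyclicity of the trace, the rate of user $u$ has second derivative

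$$
r_u''=\operatorname{tr}\!\left((\mathbf N_0\boldsymbol\Delta)^2\right)-\operatorname{tr}\!\left((\mathbf N\boldsymbol\Delta)^2\right)=\operatorname{tr}\!\left(\mathbf Q\boldsymbol\Delta(\mathbf N_0+\mathbf N)\boldsymbol\Delta\right).
$$

The matrix $\mathbf N+\mathbf R$ fixes the vectors $\mathbf T(\mathbf a,\mathbf 0)=(\mathbf a,\mathbf X^{\mathsf H}\mathbf a)$ and annihilates the vectors $\mathbf T(\mathbf 0,\mathbf c)=(\mathbf X\mathbf c,-\mathbf c)$. These two subspaces are orthogonal complements, so $\mathbf N+\mathbf R$ is the orthogonal projector onto the first. The same argument for $\mathbf T_0$ shows that $\mathbf N_0+\mathbf R$ is the orthogonal projector onto the larger subspace of all vectors $(\mathbf a,\mathbf Y^{\mathsf H}\mathbf a,\mathbf b)$. Consequently,

$$
\mathbf 0\preceq\mathbf Q\preceq\mathbf I,\qquad-2\mathbf R\preceq\mathbf N_0+\mathbf N\preceq2(\mathbf I-\mathbf R).
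$$

Now $\boldsymbol\Delta\mathbf R\boldsymbol\Delta=\operatorname{blkdiag}(\mathbf E\mathbf E^{\mathsf H},\mathbf 0)$ and $\boldsymbol\Delta(\mathbf I-\mathbf R)\boldsymbol\Delta=\operatorname{blkdiag}(\mathbf 0,\mathbf E^{\mathsf H}\mathbf E)$. Hence

$$
-2\|\mathbf E\|_F^2\le-2\operatorname{tr}(\mathbf Q_{11}\mathbf E\mathbf E^{\mathsf H})\le r_u''\le2\|\mathbf E\|_F^2 ,
$$

where, by block inversion, the upper-left block of $\mathbf Q$ is

$$
\mathbf Q_{11}=(\mathbf I+\mathbf Y\mathbf Y^{\mathsf H})^{-1}-(\mathbf I+\mathbf X\mathbf X^{\mathsf H})^{-1}=\sigma_u^2(\mathbf F_u^{-1}-\mathbf J_u^{-1}).
$$

Multiplying by $\alpha_u$, summing over $u$, and using (6) gives (9). The real Hessian is symmetric, so (9) bounds its operator norm by $L$. ∎

The upper bound is attained by a single scalar link at $\mathbf W=\mathbf 0$.

### B. Location of the optimal beamformers

The following statement collects [1, Lemma 3, Theorem 4, and Corollary 5], with their nondegeneracy assumptions made explicit. A single-cell precursor appears in [10].

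**Proposition 4.** *Suppose that all weights are positive. Then $\langle\mathbf G(\mathbf W),\mathbf W\rangle\ge0$ for every $\mathbf W$, and the following are equivalent:*

- *(a) $\mathbf G(\mathbf W)=\mathbf 0$;*
- *(b) $\langle\mathbf G(\mathbf W),\mathbf W\rangle=0$;*
- *(c) $\mathbf H_{u,k(u)}\mathbf W_u=\mathbf 0$ for all $u$;*
- *(d) $f(\mathbf W)=0$.*

*Every stationary point with positive WSR lies on the boundary of $\mathcal C$. If some direct channel $\mathbf H_{u,k(u)}$ is nonzero, so does every optimal point.*

*Proof.* Along $s\mapsto s\mathbf W$, the derivatives of $\mathbf J_u$ and $\mathbf F_u$ at $s=1$ are $2(\mathbf J_u-\sigma_u^2\mathbf I)$ and $2(\mathbf F_u-\sigma_u^2\mathbf I)$. Differentiating (3) thus gives

$$
\langle\mathbf G(\mathbf W),\mathbf W\rangle=\sum_u\alpha_u\sigma_u^2\operatorname{tr}(\mathbf F_u^{-1}-\mathbf J_u^{-1}).
$$

Since $\mathbf J_u\succeq\mathbf F_u\succ\mathbf 0$, each term is nonnegative and vanishes only if $\mathbf J_u=\mathbf F_u$. This proves the inequality and (b)⇒(c). The implications (a)⇒(b) and (c)⇒(d) are immediate. Also (d)⇒(a), because a zero of the nonnegative function $f$ is an unconstrained minimizer.

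An interior stationary point satisfies (a), and so has zero WSR. If an optimal point is interior, then $f^\star=0$, so (c) holds on a nonempty open set. This forces every direct channel to vanish. ∎

## V. Conclusion

We have proved the fixed-step convergence theorem of [1] for multi-cell MIMO systems with compact convex constraints, over the full range $\eta>L/2$. The proof consists of one trace estimate for an affine block matrix, Taylor's theorem, and the optimality condition for a projection. The same block matrix also gives the two-sided smoothness bound with constant $L$, and neither argument constructs a surrogate function.
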